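\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S^{N-1}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\tS}{\mathbf S}

\begin{document}

\title{Online stochastic gradient descent with few moments:
sharp thresholds and black-box optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben Arous, Gheissari and Jagannath showed that online stochastic gradient descent (SGD) recovers a unit vector in dimension $N$ from about $N$, $N\log^2N$ or $N^{k-1}\log^2N$ samples, according as the information exponent $k$ is $1$, $2$ or larger. Of the gradient noise they ask only moment bounds, of order slightly more than four. We study what can be achieved in this generality, as a function of the number $p$ of moments. Let $q=p/(p-1)$.

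For $1<p\le2$ we prove that the threshold for online SGD is of exact order $N^{q/2}$, $N^{q/2}\log N$ or $N^{(k-1)q/2}$. The case $p=2$ establishes the log-free thresholds conjectured by those authors, and needs only finite variance.

For $k\ge3$ we then compare SGD with every method that evaluates the losses at polynomially many points, including methods that smooth the landscape or reuse data. The exponent of SGD is optimal in this class for $p\le 2+2/(k-2)$, and can be lowered for every larger $p$. Under the original hypotheses, $N^{2k/3}$ samples suffice, and $2k/3$ is the best exponent valid for all $p>4$. The method attaining it makes polynomially many gradient evaluations, but includes an exhaustive search.
\end{abstract}

\maketitle

\section{Introduction}

When stochastic gradient descent (SGD) is started at random in high dimension, it begins in a region where the population gradient is much smaller than the noise. Ben Arous, Gheissari and Jagannath \cite{BGJ} showed that, in rank-one estimation on the sphere $\bS$, the cost of leaving this region is governed by one integer, the information exponent $k$. Their main theorem \cite[Theorem 1.3]{BGJ} gives consistent estimation by online SGD from $M$ samples when
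\begin{equation}\label{eq:old}
M\gg N\quad(k=1),\qquad M\gg N\log^2N\quad(k=2),\qquad M\gg N^{k-1}\log^2N\quad(k\ge3).
\end{equation}
For a range of step sizes they proved failure below $N$, $N\log N$ and $N^{k-1}$, and they conjectured that these are the true thresholds.

A notable feature of their theorem is that it involves no particular statistical model. The noise enters through two bounds only: a variance bound in the direction of the parameter, and a moment bound of order $4+\iota$ on the norm of the gradient. The later improvements known to us all rely on more structure. The best known of them reduce the sample size to about $N^{k/2}$ in Gaussian single-index and spiked tensor models, by smoothing the loss or averaging the iterates \cite{BCR,DNGL,WDL}. This leaves three questions about general losses.
\begin{enumerate}
\item What is the exact threshold for online SGD, and how does it depend on the number of moments of the noise?
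\item Can smoothing, data reuse, or some other device reach $N^{k/2}$ under the hypotheses of \cite{BGJ}?
\item When is the rate of online SGD the best possible?
\end{enumerate}

We answer these by classifying problems according to the pair $(k,p)$, where $p$ is the number of moments. The conjectured thresholds hold as soon as $p=2$, and for $1<p<2$ they are replaced by explicit larger ones, which are again sharp (Theorems \ref{thm:sgd}--\ref{thm:sharp}). The answer to the second question is no: the optimal exponent under those hypotheses is $2k/3$. For the third, when $k\ge3$ there is a transition at exactly $p=2+2/(k-2)$ (Theorems \ref{thm:lower}--\ref{thm:upper} and Corollary \ref{cor:exp}).

\subsection{Formalizing ``best possible'': recovery by black-box methods}

Let $\theta\in\bS$ be unknown and let $Y^1,\dots,Y^M$ be i.i.d.\ samples. We are given a loss $\cL(x;Y)$ whose expectation has the form
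\[
\Phi(x)=\E\cL(x;Y)=\phi(m(x)),\qquad m(x)=x\cdot\theta .
\]
The function $\phi:[-1,1]\to\R$ is fixed, while the loss and the data distribution depend on $N$. An estimator $\hat\theta\in\bS$ \emph{strongly recovers} $\theta$ if $m(\hat\theta)\to1$ in probability. As in \cite{BGJ}, the sign of $\theta$ is fixed by supplying a point $X_0$, independent of the data and uniform on the half-sphere $\{m\ge0\}$.

\begin{defn}
A \emph{black-box method} with $M$ samples and $Q$ queries receives $X_0$ and an independent random seed. In each of $Q$ rounds it chooses, as a function of the past, a point $x\in\bS$ and an index $t\le M$. It is then told the value and all existing derivatives of $\cL(\,\cdot\,;Y^t)$ at $x$. Finally it outputs $\hat\theta\in\bS$. Its memory and computation are unrestricted.
\end{defn}

Online SGD with any step size rule is such a method, with $Q=M$. The definition also covers clipping, momentum, iterate averaging, multi-pass and second-order methods, and smoothing by Monte Carlo.

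\subsection{The algorithm and the moment assumption}

Write $\nabla$ for the spherical gradient and put $g(x;Y)=-\nabla\cL(x;Y)$. We assume throughout that, for each $x$, this gradient exists almost surely and has mean $-\nabla\Phi(x)$. Online SGD with step size $\eta=\eta_N>0$ is the recursion
\begin{equation}\label{eq:sgd}
X_t=\frac{X_{t-1}+\eta\, g(X_{t-1};Y^t)}{|X_{t-1}+\eta\, g(X_{t-1};Y^t)|},\qquad 1\le t\le M.
\end{equation}
This is the algorithm of \cite{BGJ}, where the parameters are written $\eta=\delta/N$ and $M=\alpha N$.

We keep their two conditions on $\phi$. \textbf{Assumption A} is that $\phi'<0$ on $(0,1)$. The \textbf{information exponent} is $k$ if $\phi\in C^{k+1}([-1,1])$, $\phi^{(j)}(0)=0$ for $1\le j<k$, and $\phi^{(k)}(0)<0$. The noise is $H=\cL-\Phi$.

\begin{defn}
Let $p>1$. \textbf{Assumption $\mathrm B_p$} holds if there is a constant $C_1$ such that, for all $N$ and all $x\in\bS$,
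\begin{equation}\label{eq:B}
\E|\nabla H(x)\cdot\theta|^{p\wedge2}\le C_1,\qquad
\E|\nabla H(x)|^p\le C_1N^{p/2}.
\end{equation}
\end{defn}

The assumption weakens as $p$ decreases. Assumption B of \cite{BGJ} is precisely that $\mathrm B_p$ holds for some $p>4$. We always write $q=p/(p-1)$, and $x_N\ll y_N$ means $x_N/y_N\to0$.

\subsection{Main results}

For $1<p\le2$ define
\[
M_c(N,k,p)=\begin{cases}N^{q/2}&k=1\\ N^{q/2}\log N&k=2\\ N^{(k-1)q/2}&k\ge3\end{cases}
\qquad\text{and}\qquad
T_N=\begin{cases}1&k=1\\ \log N&k=2\\ N^{(k-2)/2}&k\ge3.\end{cases}
\]
We begin with recovery by the unmodified algorithm.

\begin{thm}\label{thm:sgd}
Let $1<p\le2$. Consider a loss with information exponent $k\ge1$ that satisfies Assumptions $\mathrm A$ and $\mathrm B_p$. If $M\gg M_c(N,k,p)$, then there are step sizes with
\begin{equation}\label{eq:window}
T_N/M\ll\eta\ll\min\{T_N/M_c,\ M^{-1/p}\},
\end{equation}
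and for every such choice $m(X_M)\to1$ in probability and in every $L^r$, $r<\infty$.
\end{thm}

At $p=2$ the thresholds are $N$, $N\log N$ and $N^{k-1}$. Thus Theorem \ref{thm:sgd} removes the extra logarithms in \eqref{eq:old} while lowering the number of moments from $4+\iota$ to $2$. Our second result shows that the order of $M_c$ cannot be reduced, whatever the step size.

\begin{thm}\label{thm:sharp}
Let $1<p\le2$, let $\phi$ have information exponent $k\ge1$, and let $M\ll M_c(N,k,p)$. For every sequence $\eta_N>0$ there are losses with population loss $\phi\circ m$, satisfying $\mathrm B_p$, for which $m(X_M)\to0$ in probability.
\end{thm}

For $k\ge3$ this is a special case of a bound on all black-box methods. For $p>1$ put
\[
e(k,p)=\tfrac12\min\{(k-1)(q\vee2),\ kq\}.
\]

\begin{thm}\label{thm:lower}
Let $p>1$ and let $\phi$ have information exponent $k\ge2$. There is a family of $C^{k+1}$ losses, indexed by $\theta$, with population loss $\phi\circ m$ and satisfying $\mathrm B_p$, with the following property. If $\theta$ is uniform on $\bS$, then every black-box method with $M$ samples and $Q$ queries has
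\[
\E|m(\hat\theta)|\le 2N^{-1/2}+CN^{-e(k,p)}\min\big\{Q,\ M(\log2Q)^{(k-1)(q\vee2)/2}\big\},
\]
where $C=C(k,p)$.
\end{thm}

For instance, take $k\ge3$ and $p=2$. Then every method needs order $N^{k-1}$ queries, which matches SGD up to a constant in the threshold. If it makes polynomially many queries, it also needs order $(N/\log N)^{k-1}$ distinct samples.

When $p>2+2/(k-2)$ we have $e(k,p)<k-1$. The next theorem shows that this reflects a real gain.

\begin{thm}\label{thm:upper}
Let $k\ge3$, $p>2$, and
\begin{equation}\label{eq:a}
\max\Big\{\frac{kq}2,\ \frac{k(2k-3)}{3k-4}\Big\}<a\le k .
\end{equation}
There is a black-box method, depending only on $N$, $k$ and $a$, which makes one pass over at most $N^a$ samples, evaluates $O(N^{2k})$ gradients, and strongly recovers $\theta$ for every loss with information exponent $k$ that satisfies Assumptions $\mathrm A$ and $\mathrm B_p$.
\end{thm}

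Let $a^*(k,p)$ be the infimum of those $a$ for which some black-box method, with at most $N^a$ samples and polynomially many queries, strongly recovers $\theta$ for every loss with information exponent $k$ that satisfies $\mathrm A$ and $\mathrm B_p$.

\begin{cor}\label{cor:exp}
For every $k\ge3$,
\[
a^*(k,p)=\begin{cases}
(k-1)q/2&1<p\le2\\
k-1&2\le p\le 2+\frac2{k-2}\\
kq/2&2+\frac2{k-2}\le p\le4+\frac2{k-2}.
\end{cases}
\]
Under the hypotheses of \cite[Theorem 1.3]{BGJ}, $N^{2k/3}$ samples and polynomially many gradient evaluations suffice. No exponent below $2k/3$ suffices for all losses satisfying those hypotheses.
\end{cor}

\begin{proof}
The right-hand side equals $e(k,p)$, so Theorem \ref{thm:lower} gives the lower bounds. Theorem \ref{thm:sgd}, applied with $p\wedge2$, gives the first two upper bounds. Theorem \ref{thm:upper} gives the third, because the maximum in \eqref{eq:a} equals $kq/2$ exactly when $p\le4+2/(k-2)$. If $p>4$, both terms of that maximum are less than $2k/3$. Finally, $e(k,p)\to2k/3$ as $p\downarrow4$.
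\end{proof}

\subsection{Discussion of the results}

We first explain the thresholds informally. Normalization in \eqref{eq:sgd} divides the correlation by $(1+\eta^2|g|^2)^{1/2}$. With $p\le2$ moments, this can cost a fraction of order $(\eta\sqrt N)^p$ per step on average, while the signal adds a fraction of order $\eta m^{k-2}$. At $m\asymp N^{-1/2}$ the two balance when $\eta=T_N/M_c$. The population gradient flow needs time of order $T_N$, which at this step size is $M_c$ steps.

The proof in \cite{BGJ} compares the total accumulated noise with the initial correlation, and so requires $\alpha\delta^2\ll1$. For $k=2$ one also needs $\alpha\delta\gg\log N$, and the two conditions together force $\alpha\gg\log^2N$. We use instead a truncation of $m^{-p}$ as a Lyapunov function. It measures each increment against the current correlation, and it stays under control when $\alpha\delta^2$ is large or the variance is infinite.

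For the lower bound, suppose that a sample is constant near the equator with probability $1-\pi$, and otherwise carries the signal magnified by $1/\pi$. The signal there has size $N^{-(k-1)/2}$. The two conditions in \eqref{eq:B} therefore allow $\pi$ as small as $N^{-(k-1)(q\vee2)/2}$ and $N^{-kq/2}$ respectively. This is the source of $e(k,p)$.

We now turn to related work. The extra logarithms in \eqref{eq:old} are known to be unnecessary in several particular models. See \cite{TV} for phase retrieval and \cite{JJKNS} for streaming PCA. The closest result to Theorem \ref{thm:sgd} is due to Bruna, Pillaud-Vivien and Zweig \cite[Theorem 3.2]{BPZ}. For noiseless single-index models, under a fourth-order moment condition, they bound the weak recovery time by $O(N^{k-1})$ when $k\ge3$ and by $O(N\log^2N)$ when $k=2$. See also \cite[Theorem 5.4]{Bruna} for a multiscale model. Theorem \ref{thm:sgd} covers arbitrary losses, the critical case $k=2$, and infinite variance, and it controls the last iterate.

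Polynomial savings have been obtained in Gaussian single-index and tensor models through smoothing \cite{BCR,DNGL}, averaging \cite{WDL}, overparameterization \cite{DGLF}, and data reuse or transformation of the labels \cite{ADKPS,DPLB,LOSW}. Theorem \ref{thm:lower} shows that their rates cannot follow from the hypotheses of \cite{BGJ} alone. Barzilai and Shamir \cite{BS} prove lower bounds of order $N^{k-1}$, up to logarithms, for unconstrained SGD in single- and multi-index models. Their bounds concern one algorithm on natural models, whereas Theorem \ref{thm:lower} concerns all methods on a worst-case loss. Spiked tensors with independent heavy-tailed entries are studied in \cite{AY,DHS}.

Several of our tools are borrowed. Oracles that reveal a magnified signal with small probability are standard in stochastic optimization \cite{NY,ACDFSW,FSCR}. We let that probability depend on the latitude, and couple all latitudes through one random variable so that reuse does not help. The method of Theorem \ref{thm:upper} uses the familiar link between the information exponent and tensor PCA (see, e.g., \cite{DNGL}), the counting argument behind the Johnson bound \cite{Johnson}, and the median of means \cite{NY}.

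\begin{rem}
The lower bounds are worst-case statements over the class $\mathrm B_p$, for methods that see the data only through the loss. A particular model may be much easier. Theorem \ref{thm:upper} bounds samples and gradient evaluations, not running time: one of its steps is an exhaustive search, and we do not know whether its exponent is attainable in polynomial time. We also do not determine $a^*(k,p)$ for $p>4+2/(k-2)$.
\end{rem}

\section{Applications to inference with heavy-tailed data}\label{sec:ex}

We illustrate Theorem \ref{thm:sgd} on three of the problems treated in \cite[Section 2]{BGJ}. The assumptions are verified in Appendix \ref{app:ex}. In this section $1<p\le2$ and $\lambda>0$ are fixed.

\subsection{Single-layer networks and phase retrieval}
Let $A$ be a standard Gaussian vector and let $y=\sigma(A\cdot\theta)+\epsilon$. Here $\sigma$ is smooth and non-constant, with all derivatives of polynomial growth, and $\epsilon$ is centered and independent of $A$. We use the square loss without the term $y^2$, namely $\cL=\sigma(A\cdot x)^2-2y\sigma(A\cdot x)$.

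\begin{prop}\label{prop:net}
If $\E|\epsilon|^p<\infty$, then $\mathrm A$ and $\mathrm B_p$ hold. The information exponent is the least $j\ge1$ for which the $j$th Hermite coefficient of $\sigma$ is non-zero.
\end{prop}

For phase retrieval, $\sigma(z)=z^2$, online SGD therefore succeeds with $M\gg N\log N$ if the labels have finite variance, and with $M\gg N^{3/2}\log N$ if they only have a moment of order $3/2$.

\subsection{Online PCA}
Let $\E YY^T=I+\lambda\theta\theta^T$ and $\cL=-(Y\cdot x)^2$.

\begin{prop}\label{prop:pca}
If $\E|Y\cdot v|^{2p}$ is bounded uniformly over $N$ and unit vectors $v$, then $\mathrm A$ and $\mathrm B_p$ hold, and $k=2$.
\end{prop}

\subsection{Spiked tensors}
Let $Y=\lambda\theta^{\otimes k}+\Xi$ and $\cL=-\langle Y,x^{\otimes k}\rangle$.

\begin{prop}\label{prop:tensor}
If the entries of $\Xi$ are centered and uncorrelated, with variance at most one, then $\mathrm A$ and $\mathrm B_2$ hold, and the information exponent is $k$.
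\end{prop}

For $k\ge3$, then, $M\gg N^{k-1}$ suffices, with no independence between the entries.

\section{Recovery from a given initial correlation}

We will deduce Theorem \ref{thm:sgd} from a result that allows any scale $s$ for the initial correlation. Larger scales are needed for Theorem \ref{thm:upper}. Let $T(s)$ equal $1$, $\log(1/s)$ or $s^{2-k}$, according as $k=1$, $k=2$ or $k\ge3$. We write $\prob_x$ and $\E_x$ for the chain \eqref{eq:sgd} started at $x$.

\begin{thm}\label{thm:warm}
Let $1<p\le2$, assume $\mathrm A$ and $\mathrm B_p$, and let the information exponent be $k$. Let $s=s_N\in[N^{-1/2},1/2]$ and suppose that
\begin{equation}\label{eq:three}
\eta^{p-1}N^{p/2}\ll s^{(k-2)_+},\qquad \eta M\gg T(s),\qquad M(\eta s\sqrt N)^p\ll1 .
\end{equation}
Then for every $\gamma>0$,
\[
\sup_{x:\,m(x)\ge\gamma s}\E_x[1-m(X_M)]\to0 .
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
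We have $T_N^q\le M_c\ll M$ for large $N$, so $T_N/M\ll M^{-1/p}$. Hence the window \eqref{eq:window} is non-empty. For $s=N^{-1/2}$, the three conditions in \eqref{eq:three} read $\eta\ll T_N/M_c$, $\eta\gg T_N/M$ and $\eta\ll M^{-1/p}$. Since $\sqrt N\,m(X_0)$ converges in law to the absolute value of a standard Gaussian, Theorem \ref{thm:warm} gives $\limsup\E[1-m(X_M)]\le2\gamma$ for every $\gamma>0$. The claim follows because $0\le1-m\le2$.
\end{proof}

From now on we put $f=-\phi'$ and $h(m)=(1-m^2)f(m)$. With $m=m(x)$,
\begin{equation}\label{eq:mean}
\E g(x;Y)=f(m)(\theta-mx),\qquad \E g(x;Y)\cdot\theta=h(m).
\end{equation}
By Taylor's theorem there is $c_k>0$ such that, on $[-1,1]$,
\begin{equation}\label{eq:taylor}
f(m)=c_km^{k-1}+O(|m|^k),\qquad |f(m)|\le C|m|^{k-1}.
\end{equation}
Since $\nabla\Phi$ is bounded, \eqref{eq:B} is equivalent to the same pair of bounds for $g$, with a different constant. Constants $C,c$ never depend on $N$.

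\section{A one-step inequality for online SGD}

In this section and the next we work under the hypotheses of Theorem \ref{thm:warm}. They imply $\eta\to0$. Fix $\kappa\in(0,\gamma\wedge1)$ and $\varepsilon\in(0,1/2)$, and set
\[
u=\kappa s,\qquad V(m)=(m\vee u)^{-p}.
\]
Write $m_t=m(X_t)$, and let $\cF_t$ be generated by $Y^1,\dots,Y^t$. As $g=g(X_t;Y^{t+1})$ is orthogonal to $X_t$,
\begin{equation}\label{eq:step}
m_{t+1}=\frac{m_t+\xi}{\sqrt{1+b^2}},\qquad\text{where}\quad \xi=\eta\,g\cdot\theta,\quad b=\eta|g| .
\end{equation}
The following deterministic bound handles the directional noise and the normalization together, for steps of any size.

\begin{lem}\label{lem:path}
Let $m\ge u$, $\xi\in\R$, $b\ge0$ and $m'=(m+\xi)/\sqrt{1+b^2}$. Then
\[
V(m')\le V(m)\Big(1-\frac{p\xi}m+48\frac{|\xi|^p}{u^p}+4b^p\Big).
\]
\end{lem}

\begin{proof}
Put $z=\xi/m$, so that $|z|\le|\xi|/u$. Suppose first that $|z|\le1/2$. Then $m'>0$. Since $p\le2$, we have $(1+b^2)^{p/2}\le1+b^p$. On $[-1/2,1/2]$ the function $(1+z)^{-p}$ is at most $4$, and its second derivative is at most $96$. Hence
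\[
m^pV(m')\le(1+z)^{-p}(1+b^p)\le1-pz+48z^2+4b^p,
\]
and $z^2\le|z|^p\le|\xi|^p/u^p$.

Suppose next that $|z|>1/2$. Then $m^pV(m')\le(m/u)^p\le4|\xi|^p/u^p$. Also $pz\le2|z|\le4|z|^p\le4|\xi|^p/u^p$. Adding these gives $m^pV(m')+pz\le8|\xi|^p/u^p$, which implies the claim.
\end{proof}

\begin{prop}\label{prop:drift}
There are constants $c=c(\varepsilon)>0$ and $C=C(\kappa)$ such that, with $\beta=C\eta^pN^{p/2}$ and for all large $N$,
\begin{equation}\label{eq:drift}
\E[V(m_{t+1})\mid\cF_t]-V(m_t)\le
\begin{cases}
-c\eta\, m_t^{k-2}V(m_t)&\text{if }u<m_t\le1-\varepsilon\\
\beta&\text{if }m_t>1-\varepsilon .
\end{cases}
\end{equation}
\end{prop}

\begin{proof}
By $\mathrm B_p$ and $u\ge\kappa N^{-1/2}$, we can choose $C(\kappa)$ so that the variables in \eqref{eq:step} satisfy $\E[48|\xi|^pu^{-p}+4b^p\mid\cF_t]\le\beta/4$. For $m_t>u$, Lemma \ref{lem:path} and \eqref{eq:mean} then give
\[
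\E[V(m_{t+1})\mid\cF_t]\le V(m_t)\Big(1-p\eta\frac{h(m_t)}{m_t}+\frac\beta4\Big).
\]
If $m_t>1-\varepsilon$, then $h(m_t)\ge0$ and $V(m_t)\le4$. This proves the second line of \eqref{eq:drift}.

By Assumption A and \eqref{eq:taylor}, $h(m)/m^{k-1}$ extends to a positive continuous function on $[0,1-\varepsilon]$. So $ph(m)/m\ge2cm^{k-2}$ on $(0,1-\varepsilon]$ for some $c(\varepsilon)>0$. For $u<m\le1$ we have $m^{k-2}\ge u^{(k-2)_+}$, and $\beta\ll\eta u^{(k-2)_+}$ by the first condition in \eqref{eq:three}. This proves the first line.
\end{proof}

\section{The search phase and the descent phase}

All error terms in this section are uniform over starting points with $m(x)\ge\gamma s$.

\subsection{Avoiding the equator}
Let $\tau=\min\{t:m_t\le u\}$. By \eqref{eq:drift}, $\E_xV(m_{M\wedge\tau})\le(\gamma s)^{-p}+\beta M$. Since $V(m_\tau)=u^{-p}$, the third condition in \eqref{eq:three} yields
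\begin{equation}\label{eq:survive}
\prob_x(\tau\le M)\le(\kappa/\gamma)^p+u^p\beta M=(\kappa/\gamma)^p+o(1).
\end{equation}

\subsection{The length of the search}
Let $\rho$ be the first time at which $m_t\notin(u,1-\varepsilon]$.

\begin{lem}\label{lem:exit}
There is $C_2=C_2(\kappa,\varepsilon)$ such that $\E_y\rho\le C_2T(s)/\eta$ for all large $N$ and all $y\in\bS$.
\end{lem}

\begin{proof}
Summing the first line of \eqref{eq:drift} and using $V\ge0$, we get
\begin{equation}\label{eq:green}
c\eta\,\E_y\sum_{t<\rho}m_t^{k-2-p}\le V(m(y))\qquad\text{for every }y.
\end{equation}
For $j\ge0$ let $u_j=2^ju$ and $I_j=(u_j,2u_j]$. On $I_j$ we have $V\le u_j^{-p}$. We also have $m^{k-2-p}\ge u_j^{k-2-p}/8$ there, because $k-2-p\ge-3$. Apply \eqref{eq:green} from the first visit to $I_j$ before $\rho$, using the strong Markov property. This gives
\[
\E_y\#\{t<\rho:m_t\in I_j\}\le\frac{8u_j^{2-k}}{c\eta}.
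\]
The sum of $u_j^{2-k}$ over those $j$ with $u_j<1$ is at most $2$ if $k=1$, at most $1+\log_2(1/u)$ if $k=2$, and at most $2u^{2-k}$ if $k\ge3$. In each case it is at most $C(\kappa)T(s)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:warm}}
Fix $K\ge1$ and let $M_0=\lceil KT(s)/\eta\rceil$. By the second condition in \eqref{eq:three}, $M_0\le M$ for large $N$. Let $\tau'$ be the first time $t\ge M-M_0$ with $m_t>1-\varepsilon$. The Markov property at time $M-M_0$ and Lemma \ref{lem:exit} show that
\begin{equation}\label{eq:visit}
\prob_x(\tau>M,\ \tau'>M)\le C_2/K .
\end{equation}

It remains to control the at most $M_0$ steps that follow $\tau'$. Put $W=V-1$. Then $W\ge0$ on $[-1,1]$, $W(m)\ge1-m$ for $m>u$, and $W(m)\le6\varepsilon$ for $m>1-\varepsilon$. Fix $y$ with $m(y)>1-\varepsilon$, and let $w_t=\E_y[W(m_t);\,\tau>t]$. We claim that
\begin{equation}\label{eq:stay}
\max_{t\le M_0}w_t\le6\varepsilon+o(1),\qquad\text{uniformly in }y.
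\end{equation}
If $k\ne2$, then \eqref{eq:drift} gives $w_{t+1}\le w_t+\beta$. In this case $T(s)=s^{-(k-2)_+}$, so $\beta M_0\to0$ by the first condition in \eqref{eq:three}. If $k=2$, the two lines of \eqref{eq:drift} together give
\[
w_{t+1}\le(1-c\eta)w_t+6c\eta\varepsilon+\beta .
\]
By induction, $w_t\le6\varepsilon+\beta/(c\eta)$ for all $t$, and $\beta\ll\eta$. This proves \eqref{eq:stay}.

Combining \eqref{eq:survive}, \eqref{eq:visit} and \eqref{eq:stay}, the last applied at time $\tau'$, we obtain
\[
\E_x[1-m_M]\le2(\kappa/\gamma)^p+2C_2/K+6\varepsilon+o(1).
\]
Let $N\to\infty$, then $K\to\infty$, and then $\kappa,\varepsilon\to0$. \qed

\section{Recovery below the threshold of online SGD}

In this section we prove Theorem \ref{thm:upper}. Split the data into three batches of $n=\lfloor N^a/3\rfloor$ samples. The first batch produces a short list of points, one of which has correlation much larger than $N^{-1/2}$. The second is used to run SGD from every point of the list. The third extracts $\theta$ from the outputs. Tensors carry the Frobenius norm $\|\cdot\|$, and ``with high probability'' means with probability $1-o(1)$.

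\subsection{A tensor built from gradients}
Let $z=(z_1,\dots,z_{k-1})$ consist of independent standard Gaussian vectors in $\R^N$. Put
\[
x(z)=\frac{z_1+\dots+z_{k-1}}{|z_1+\dots+z_{k-1}|},\qquad
F(z;Y)=z_1\otimes\dots\otimes z_{k-1}\otimes g(x(z);Y).
\]
The point $x(z)$ is uniform on $\bS$. Given a sample $Y$, draw $J=N^{k-1}$ independent copies $z^1,\dots,z^J$ of $z$ and form
\[
\tS=\frac{N^{(k-1)/2}}J\sum_{j=1}^JF(z^j;Y).
\]

\begin{lem}\label{lem:tensor}
The quantity $\langle\E\tS,\theta^{\otimes k}\rangle$ has a positive limit. Moreover $\|\E\tS\|\le C$ and $\E\|\tS\|^p\le CN^{kp/2}$.
\end{lem}

\begin{proof}
Let $\zeta_i=z_i\cdot\theta$ and $m=m(x(z))$. By \eqref{eq:mean},
\[
\langle\E\tS,\theta^{\otimes k}\rangle=\E\big[\zeta_1\cdots\zeta_{k-1}\,N^{(k-1)/2}h(m)\big].
\]
Every moment of $\sqrt Nm$ is bounded in $N$, and $\sqrt Nm-(k-1)^{-1/2}\sum_i\zeta_i\to0$ in probability. By \eqref{eq:taylor} and uniform integrability, the expectation converges to
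\[
c_k(k-1)^{-(k-1)/2}\,\E\Big[\zeta_1\cdots\zeta_{k-1}\Big(\sum_i\zeta_i\Big)^{k-1}\Big]
=c_k(k-1)^{-(k-1)/2}(k-1)!>0 .
\]

The entries of $z_1\otimes\dots\otimes z_{k-1}$ are orthonormal functions of $z$. By Bessel's inequality, every vector field $G$ satisfies
\begin{equation}\label{eq:bessel}
\big\|\E_z[z_1\otimes\dots\otimes z_{k-1}\otimes G(x(z))]\big\|^2\le\E_z|G(x(z))|^2 .
\end{equation}
Taking $G=-\nabla\Phi$ gives $\|\E\tS\|^2\le CN^{k-1}\E m^{2(k-1)}\le C$. Taking $G=g(\,\cdot\,;Y)$, and using Jensen's inequality and $\mathrm B_p$, gives
\[
\E\big\|\E[\tS\mid Y]\big\|^p\le N^{(k-1)p/2}\,\E|g(x(z);Y)|^p\le CN^{kp/2}.
\]

For the remainder we use the Marcinkiewicz--Zygmund inequality: if $p\ge2$ and $F_j$ are i.i.d.\ vectors in a Euclidean space of any dimension, then $\E\|J^{-1}\sum_{j\le J}F_j-\E F_1\|^p\le C_pJ^{-p/2}\E\|F_1\|^p$. (It follows from symmetrization and the Kahane--Khintchine inequality; see \cite{LT}.) Conditioning on $z$ shows that $\E\|F(z;Y)\|^p\le CN^{kp/2}$. Applying the inequality conditionally on $Y$, we get
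\[
\E\big\|\tS-\E[\tS\mid Y]\big\|^p\le CN^{(k-1)p/2}J^{-p/2}N^{kp/2}=CN^{kp/2}.\qedhere
\]
\end{proof}

Let $\bar\tS$ be the average of the $n$ independent tensors obtained from the first batch. The variance of $\langle\bar\tS,\theta^{\otimes k}\rangle$ may diverge, so this variable need not be close to its mean. It will be enough that it is not close to zero. Put
\[
\nu=1/\log N,\qquad R=N^{k-a}\log^3N .
\]

\begin{lem}\label{lem:anti}
With high probability, $|\langle\bar\tS,\theta^{\otimes k}\rangle|\ge\nu$ and $\|\bar\tS\|^2\le\nu^2R$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:tensor}, $\E\|\bar\tS\|^2\le C+CN^k/n\le CN^{k-a}$. Markov's inequality gives the second claim.

For the first, write $\langle\bar\tS,\theta^{\otimes k}\rangle=n^{-1}\sum_tZ_t$, where the $Z_t$ are i.i.d.\ and $\E|Z_t|^p\le CN^{kp/2}$. Let $\xi_t=n^{-1}Z_t\mathbf 1\{|Z_t|\le\nu n\}$ and $\Sigma=\sum_t\xi_t$. Since $a>kq/2$, the ratio $N^{kp/2}/n^{p-1}$ decays as a power of $N$. Therefore
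\[
\prob\big(\Sigma\ne\langle\bar\tS,\theta^{\otimes k}\rangle\big)\le\frac{n\,\E|Z_1|^p}{(\nu n)^p}\to0,
\qquad
|\E\Sigma-\E Z_1|\le\frac{\E|Z_1|^p}{(\nu n)^{p-1}}\to0 .
\]
In particular $\E\Sigma$ has a positive limit. Let $v$ be the variance of $\Sigma$. If $v\le\nu$, Chebyshev's inequality gives $\prob(|\Sigma|\le\nu)\le C\nu$.

Suppose that $v>\nu$. By the Berry--Esseen theorem \cite[Section XVI.5]{Feller}, the distribution function of $\Sigma$ differs from that of the Gaussian with the same mean and variance by at most $Cv^{-3/2}\sum_t\E|\xi_t-\E\xi_t|^3$. This is at most $2C\nu/\sqrt v$, because $|\xi_t|\le\nu$. The Gaussian gives mass at most $\nu/\sqrt v$ to $[-\nu,\nu]$. Hence $\prob(|\Sigma|\le\nu)\le C\sqrt\nu$ in this case.
\end{proof}

\subsection{A short list of starting points}
Put $s=(2R)^{-1/k}$ and
\[
\mathcal C=\{v\in\bS:|\langle\bar\tS,v^{\otimes k}\rangle|\ge\nu\}.
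\]
If $\|\bar\tS\|^2>\nu^2R$ or $\mathcal C$ is empty, the method stops and outputs $X_0$. Otherwise it picks points $v_1,v_2,\ldots\in\mathcal C$ with $|v_i\cdot v_j|\le s$ for $i\ne j$, for as long as this is possible. To be definite, it always takes the lexicographically least admissible point. This is the exhaustive search, and it uses no queries.

Suppose $\ell$ points have been picked. With a suitable choice of signs,
\[
\ell^2\nu^2\le\Big\langle\bar\tS,\sum_{i\le\ell}\pm v_i^{\otimes k}\Big\rangle^2
\le\nu^2R(\ell+\ell^2s^k)=\nu^2\Big(R\ell+\frac{\ell^2}2\Big).
\]
So the process stops with $\ell\le2R$. By Lemma \ref{lem:anti}, $\theta\in\mathcal C$ with high probability. On this event, maximality forces $|v_i\cdot\theta|>s$ for some $i$. Thus one of the at most $4R$ points $\pm v_i$ has correlation greater than $s$.

\subsection{Running SGD from the list}
Run \eqref{eq:sgd} from every point $\pm v_i$. All runs use the same second batch and the step size $\eta=s^{2-k}(\log N)/n$. We check the hypotheses of Theorem \ref{thm:warm}, with two moments and $n$ samples. Since $a>k/2$ and $R\to\infty$, we have $N^{-1/2}\le s\le1/2$ for large $N$. Clearly $\eta n\gg T(s)$. Next,
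\[
\eta Ns^{2-k}=N^{1+2(k-2)(k-a)/k-a+o(1)},
\]
which decays as a power of $N$ because $a>k(2k-3)/(3k-4)$. Finally,
\[
n(\eta s\sqrt N)^2=(s^2\log N)\,\eta Ns^{2-k}\to0 .
\]
The list is independent of the second batch. Hence the outputs $y_i$ of the runs satisfy $\max_im(y_i)\to1$ in probability.

\subsection{Proof of Theorem \ref{thm:upper}}
We cannot simply select the output of least loss, since Assumption A says nothing about $\phi$ on $[-1,0]$. We read $\theta$ off the gradient instead. For each $i$, draw a uniform unit vector $w_i$ orthogonal to $y_i$, and put
\[
x_i=\frac{y_i+w_i}{\sqrt2},\qquad G_i=-\nabla\Phi(x_i),\qquad P_iv=v-\sqrt2\,(v\cdot w_i)x_i .
\]
The linear map $P_i$ has norm at most $3$, and $P_ix_i=0$. By \eqref{eq:mean},
\begin{equation}\label{eq:read}
P_iG_i=f(m(x_i))\big(\theta-\sqrt2\,(\theta\cdot w_i)x_i\big).
\end{equation}
Recall that if $w$ is uniform on $\mathbb S^{d-1}$ and $|v|\le1$, then
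\begin{equation}\label{eq:cap}
\prob(|w\cdot v|>t)\le2e^{-dt^2/2}
\end{equation}
(see \cite[Lemma 2.2]{Ball}). A union bound gives $\max_i|\theta\cdot w_i|\le N^{-1/4}$ with high probability.

Split the third batch into $B=2\lceil\log^2N\rceil+1$ blocks of size $n'=\lfloor n/B\rfloor$. Let $\hat G_i$ be the coordinatewise median of the block averages of $g(x_i;\,\cdot\,)$. Condition on the points $x_i$, and let $\sigma_{ij}^2$ be the variance of the $j$th coordinate of $g(x_i;Y)$. By $\mathrm B_p$, $\sum_j\sigma_{ij}^2\le CN$. A block average of this coordinate is within $2\sigma_{ij}/\sqrt{n'}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is within the same distance except with probability $e^{-B/8}$. There are at most $4RN$ pairs $(i,j)$, so with high probability
\[
\max_i|\hat G_i-G_i|^2\le CN/n'=o(1).
\]
Together with \eqref{eq:read}, this gives $\max_i|P_i\hat G_i-f(m(x_i))\theta|\to0$ in probability. For the index maximizing $m(y_i)$, we have $f(m(x_i))\to f(1/\sqrt2)>0$. So if $\tilde\theta$ is the longest of the vectors $P_i\hat G_i$, normalized to unit length, then $|m(\tilde\theta)|\to1$ in probability.

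The output $\hat\theta$ is whichever of $\pm\tilde\theta$ has non-negative inner product with $X_0$. Write $\tilde\theta=m(\tilde\theta)\theta+\theta'$. Since $X_0$ was not used to construct $\tilde\theta$, we have $\E[N(X_0\cdot\theta')^2\mid\tilde\theta]=|\theta'|^2$, which tends to $0$ in probability. On the other hand, $\sqrt Nm(X_0)$ converges in law to a positive variable. Thus the sign is correct with high probability, and $m(\hat\theta)\to1$.

Each sample is processed once. The number of gradient evaluations is at most $nJ+8Rn=O(N^{2k})$. \qed

\section{Recovery fails with fewer samples}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $r=(k-1)(q\vee2)$ and
\[
\pi(m)=\tfrac12\big(|m|^r+N^{-q/2}|m|^{(k-1)q}\big),\qquad m\in[-1,1].
\]
This function takes values in $[0,1]$ and increases with $|m|$. Fix a smooth probability density $\chi$ with compact support in $(0,1)$. Let $U$ be uniform on $(0,1)$, and put
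\[
w(m,U)=\frac1{\pi(m)}\,\chi\Big(\frac U{\pi(m)}\Big)\quad(m\ne0),\qquad w(0,U)=0 .
\]
A sample is the random function
\[
\cL(x)=\phi(0)+\int_0^{m(x)}\phi'(t)\,w(t,U)\,dt .
\]
For fixed $U$, the weight $w(\,\cdot\,,U)$ vanishes on $\{\pi<U\}$. This is an open interval around $0$, so the weight is smooth and $\cL$ is $C^{k+1}$. Moreover,
\begin{equation}\label{eq:flat}
\cL=\phi(0)\quad\text{on the open set }\{x:\pi(m(x))<U\}.
\end{equation}

We first check the assumptions. For $m\ne0$ we have $\E w(m,U)=1$, so $\E\cL=\phi\circ m$ by Fubini's theorem. The gradient $\nabla\cL=\phi'(m)w(m,U)(\theta-mx)$ is unbiased, including at $m=0$, where $\phi'(0)=0$. For $m\ne0$ and $l\in\{p\wedge2,p\}$, \eqref{eq:taylor} gives
\[
\E|\nabla\cL|^l\le C|m|^{(k-1)l}\pi(m)^{1-l}.
\]
For $l=p\wedge2$ we use $2\pi(m)\ge|m|^r$. Since $r(l-1)=(k-1)l$, the right-hand side is at most $C$. For $l=p$ we use $2\pi(m)\ge N^{-q/2}|m|^{(k-1)q}$. Since $q(p-1)=p$, the right-hand side is at most $CN^{p/2}$. Hence $\mathrm B_p$ holds.

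Now fix a method, and let $U_1,\dots,U_M$ be the variables defining the samples. Suppose for the moment that $X_0$ is uniform on the whole sphere and independent of $\theta$. Consider the \emph{null run}, in which every query is answered as if the loss were the constant $\phi(0)$. Its queries $(x_i,t_i)_{i\le Q}$ and its output $\hat\theta_0$ depend only on $X_0$ and the seed. They are therefore independent of $\theta$ and of the $U_t$. Define the event
\[
\mathcal E=\{U_{t_i}\le\pi(x_i\cdot\theta)\text{ for some }i\le Q\}.
\]
By \eqref{eq:flat} and induction on the rounds, the actual run coincides with the null run outside $\mathcal E$. Thus
\[
\E|m(\hat\theta)|\le\E|\hat\theta_0\cdot\theta|+\prob(\mathcal E)\le N^{-1/2}+\prob(\mathcal E).
\]
A union bound, taken either over the queries or over the samples, gives
\[
\prob(\mathcal E)\le\min\Big\{\sum_{i\le Q}\E\pi(x_i\cdot\theta),\ \ M\,\E\max_{i\le Q}\pi(x_i\cdot\theta)\Big\}.
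\]
By \eqref{eq:cap}, $\E\max_{i\le Q}|x_i\cdot\theta|^l\le C_l(N^{-1}\log2Q)^{l/2}$ for every $l>0$. Since $(k-1)q\le r$, it follows that
\[
\E\max_{i\le Q}\pi(x_i\cdot\theta)\le C\big(N^{-r/2}+N^{-kq/2}\big)(\log2Q)^{r/2}\le CN^{-e(k,p)}(\log2Q)^{r/2}.
\]
The same bound for a single point gives $\E\pi(x_i\cdot\theta)\le CN^{-e(k,p)}$.

Finally, the true joint law of $(X_0,\theta)$ is obtained by conditioning on $\{X_0\cdot\theta\ge0\}$. This event has probability $1/2$, so the conditioning at most doubles $\E|m(\hat\theta)|$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
If $k\ge3$, then $M_c=N^{e(k,p)}$. Theorem \ref{thm:lower} with $Q=M$ gives $\E|m(X_M)|\to0$ on average over $\theta$, and hence for some sequence of parameters.

Let $k\le2$, so that $M_c=T_NN^{q/2}$, and put $\omega=(M_c/M)^{1/2}\to\infty$. Note that $\E|m_0|\le N^{-1/2}$. For each $N$ we choose the loss according to the size of $\eta$.

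\subsection*{Small steps: $\eta\le\omega N^{-q/2}$}
Take $H=0$. By \eqref{eq:step} and \eqref{eq:taylor}, $|m_{t+1}|\le|m_t|+C\eta|m_t|^{k-1}$. Also $\eta M\le T_N/\omega$. Therefore $\E|m_M|$ is at most $N^{-1/2}+C/\omega$ if $k=1$, and at most $N^{-1/2+C/\omega}$ if $k=2$. Both bounds tend to zero.

\subsection*{Large steps: $\eta>\omega N^{-q/2}$}
Put $\pi=1\wedge(\eta\sqrt N)^p$ and $D=1\vee(\eta\sqrt N)$. Then $\eta\le\eta\pi^{-1/p}=D/\sqrt N$. Take
\[
H(x)=-\pi^{-1/p}\,\zeta\,Z\cdot x,
\]
where $\zeta$ is Bernoulli with mean $\pi$ and $Z$ is an independent standard Gaussian vector. Then $\mathrm B_p$ holds with $C_1=1$.

Consider one step from $X_t$. If $\zeta=0$, then $|m_{t+1}|\le|m_t|+C\eta$. If $\zeta=1$, then $\eta g=-\eta\nabla\Phi(X_t)+DN^{-1/2}Z'$, where $Z'$ is the component of $Z$ orthogonal to $X_t$. By Chebyshev's inequality, $|Z'|\ge\frac34\sqrt N$ except with probability $C/N$. On that event $\eta|g|\ge D/2\ge1/2$ for large $N$, and \eqref{eq:step} gives
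\[
|m_{t+1}|\le\frac{|m_t|}{\sqrt{5/4}}+\frac{2\eta|g\cdot\theta|}D\le\frac9{10}|m_t|+\frac{2(C+|Z'\cdot\theta|)}{\sqrt N}.
\]
Taking expectations,
\[
\E|m_{t+1}|\le\Big(1-\frac\pi{10}\Big)\E|m_t|+\frac{C\pi}{\sqrt N}+C(1-\pi)\eta .
\]
By induction, $\E|m_t|\le CN^{-1/2}+C(1-\pi)\eta/\pi$ for all $t$. The last term vanishes if $\pi=1$. Otherwise $\eta/\pi=\eta^{1-p}N^{-p/2}\le\omega^{1-p}$, which tends to zero. \qed

\appendix

\section{Proofs for Section \ref{sec:ex}}\label{app:ex}

Let $\Pi_x$ be the projection onto $x^\perp$. As noted after \eqref{eq:taylor}, we may check \eqref{eq:B} for either $\nabla H$ or $\nabla\cL$.

\subsection{Proof of Proposition \ref{prop:net}}
Let $u_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. By Mehler's formula, as in \cite[Proposition 2.1]{BGJ}, $\phi(m)=\sum_ju_j^2-2\sum_ju_j^2m^j$. Every derivative of $\sigma$ is square integrable for the Gaussian measure, so $\sum_jj^lu_j^2<\infty$ for all $l$. Hence $\phi$ is smooth on $[-1,1]$. Assumption A and the value of $k$ can be read off the series. The gradient is
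\[
\nabla\cL=2\big(\sigma(A\cdot x)-\sigma(A\cdot\theta)-\epsilon\big)\,\sigma'(A\cdot x)\,\Pi_xA .
\]
We integrate first over $\epsilon$ and then apply the Cauchy--Schwarz inequality. The bounds \eqref{eq:B} follow from polynomial growth, $\E|\Pi_xA\cdot\theta|^{2p}\le C$ and $\E|A|^{2p}\le CN^p$. \qed

\subsection{Proof of Proposition \ref{prop:pca}}
Here $\phi(m)=-1-\lambda m^2$ and $\nabla\cL=-2(Y\cdot x)\Pi_xY$. By Jensen's inequality, $\E|Y|^{2p}\le N^{p-1}\sum_i\E|Y_i|^{2p}\le CN^p$. The Cauchy--Schwarz inequality now gives both bounds in \eqref{eq:B}. \qed

\subsection{Proof of Proposition \ref{prop:tensor}}
Here $\phi(m)=-\lambda m^k$. For a unit vector $v$, $\nabla H(x)\cdot v$ is the inner product of $\Xi$ with a deterministic tensor of norm at most $k$. Its variance is therefore at most $k^2$. Taking $v=\theta$ gives the first bound in \eqref{eq:B}, and summing over an orthonormal basis gives the second. \qed

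\end{document}
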